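# What two-dimensional spacings know about the copula

Claude

*Autonomous unpublished manuscript*

MSC 2020: 60F05, 62G30, 62H15.

## Abstract

The two-dimensional spacings of Cucala (2005) are the areas of the cells of the grid drawn through a planar sample. I study them when the coordinates are uniform but dependent. For a square integrable copula density $c$ with maximal correlation less than one, the Hellinger distance between the laws of the unordered areas under $c$ and under Complete Spatial Randomness (CSR) is asymptotic to $n^{-1}\iint(c-1)^2$. The power of every test therefore returns to its size as the sample grows, and a product of two Greenwood statistics gives the asymptotically best test. I also extend the two-dimensional Le Cam theorem to all copulas and characterize those which change the limit.

## 1 Introduction

A point pattern in $[0,1]^2$ may have uniform coordinates and still be far from CSR. This led Cucala (2005) to multiply the x-spacings by the y-spacings, and to extend the theorem of Le Cam (1958) to additive functions of the resulting areas. His theorem concerns the null hypothesis, and Cucala & Thomas-Agnan (2006) examined the power of the tests by simulation. Here I ask how much information the areas carry about the alternatives that motivated them, those with uniform marginals. The axes are fixed throughout, so the results do not cover procedures which combine several coordinate systems.

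The grid is a function of the two marginal samples, but these samples are dependent, and they do reveal something of the copula. This is the broken sample problem. Bai & Hsing (2005) proved that its likelihood ratio stays bounded in $L^2$ when the density is square integrable and the maximal correlation is less than one. Jiao, Wu & Xu (2025) proved that consistent detection is possible in all other cases. They also noted that any fixed dependence can be detected with an advantage which does not vanish. These results do not say what remains once the order of the spacings is forgotten.

On the side of spacings, Srivastava, Harkness & Bartoo (1964) obtained the asymptotic independence of x- and y-spacings taken near fixed quantiles. In dimension one, symmetric functions of the spacings have trivial limiting power against the usual contiguous alternatives (see Lockhart, 2016), and the statistic of Greenwood (1946) is the most efficient additive one (Sethuraman & Rao, 1970). I know of no earlier result on the whole collection of areas under a fixed copula.

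In Section 3, I find the first term of the likelihood ratio of the unordered areas. It has order $1/n$ and depends on the copula only through $\iint(c-1)^2$. No smoothness is assumed. The main tool is an inequality obtained by cutting the interval at sample points and shuffling the pieces. Section 4 treats additive statistics under arbitrary copulas, singular ones included. Section 5 shows that the rate $1/n$ fails for every density outside $L^2$, and that some densities can be detected consistently.

## 2 Spacings under a copula

### 2.1 Definition

Let $(X_i,Y_i)$, $1\le i\le N=n-1$, be points of $[0,1]^2$. The $X_i$ cut $[0,1]$ into spacings $D^x_1,\dots,D^x_n$, and the $Y_i$ into spacings $D^y_1,\dots,D^y_n$. The two-dimensional spacings are
$$A_{ij}=D^x_iD^y_j .$$
Denote by $\mathcal D^x$, $\mathcal D^y$ and $\mathcal A$ the multisets of the $D_i^x$, the $D_j^y$ and the $A_{ij}$. The standardized Greenwood statistic is
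$$G^x=\frac{\sqrt n}{2}\Big(n\sum_{i=1}^n(D^x_i)^2-2\Big),$$
and $G^y$ is defined likewise.

### 2.2 Uniform marginals hypothesis

The points are independent with common law $\mu$, a *copula*: both marginals of $\mu$ are uniform. The hypothesis $H_0$ is that $\mu$ is Lebesgue measure, and $\mathbb E_0$ is the corresponding expectation. Unmarked norms are $L^2$ norms, and $C$ is a constant which may change from line to line.

Each of the vectors $(nD_i^x)$ and $(nD_j^y)$ has the law of $(E_i/\bar E)$, where the $E_i$ are independent standard exponential variables (Pyke, 1965). In particular $G^x$ and $G^y$ converge to $\mathcal N(0,1)$ with all their moments.

**Lemma 1.** *If $\mu$ has a density, then $\mathcal A$ almost surely determines the unordered pair $\{\mathcal D^x,\mathcal D^y\}$.*

***Proof***: Almost surely the numbers $D^x_i/D^x_1$ and $D^y_j/D^y_1$, $i,j\ge2$, are multiplicatively independent. The areas are then distinct. Moreover, two distinct cells share a row or a column if and only if the ratio of their areas is also the ratio of another ordered pair of cells. The maximal cliques of this relation are the rows and the columns, and disjointness sorts them into two families. Summing the areas in each clique gives the spacings. $\blacksquare$

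## 3 Likelihood ratio of the unordered areas

### 3.1 Main result

Assume $\mu$ has a density $c$, and denote
$$c_0=c-1,\qquad \phi^2=\iint c_0^2 .$$
The maximal correlation $\rho$ is the norm of the operator on $L^2[0,1]$ with kernel $c_0$. In this section I assume
$$\phi^2<\infty,\qquad \rho<1. \tag{1}$$
When $\phi^2<\infty$ the operator is compact, so $\rho=1$ forces a relation $f_1(X)=f_2(Y)$ between non-constant functions. Thus (1) holds for every square integrable density which is positive almost everywhere.

Let $L_n$ be the likelihood ratio of $\mathcal A$ with respect to $H_0$. The Hellinger and total variation distances between the two laws of $\mathcal A$ are
$$d_H=\big\{\mathbb E_0(\sqrt{L_n}-1)^2\big\}^{1/2},\qquad d_{TV}=\tfrac12\mathbb E_0|L_n-1| .$$

For $f\in L^2([0,1]^k)$ set $P_kf=\mathbb E[f(X_1,\dots,X_k)\mid\mathcal D^x]$, and use the same notation for the second coordinate. Permuting the arguments of $f$ does not change $P_kf$. Expanding the product, one gets
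$$\Lambda_n:=\mathbb E_0\Big[\prod_{i=1}^N\big(1+c_0(X_i,Y_i)\big)\,\Big|\,\mathcal D^x,\mathcal D^y\Big]=1+\sum_{k=1}^NT_{k,n},$$
where
$$T_{k,n}=\binom Nk(P_k\otimes P_k)F_k,\qquad F_k(x,y)=\frac1{k!}\sum_{\sigma}\prod_{i=1}^kc_0(x_i,y_{\sigma(i)}),$$
and $\sigma$ runs over the permutations of $\{1,\dots,k\}$.

Section 3.2 establishes two facts, the norms being taken under $H_0$. First, there is $\beta<1$ such that, for all large $n$ and all $k\le N$,
$$n\|T_{k,n}\|\le Ck^2\beta^k. \tag{2}$$
Second, for each fixed $k$,
$$\big\|nT_{k,n}-2\phi^2G^xG^y\,\mathbf 1_{\{k=2\}}\big\|\to0. \tag{3}$$
Since $L_n=\mathbb E_0[\Lambda_n\mid\mathcal A]$, and $G^xG^y$ is a function of $\mathcal A$ by Lemma 1, summing over $k$ gives the expansion below.

**Theorem 1.** *Assume (1). Then*
$$L_n=1+\frac{2\phi^2}{n}\,G^xG^y+o\Big(\frac1n\Big)\quad\text{in }L^2\text{ under }H_0 .$$
*Consequently*
$$n\,d_H\to\phi^2,\qquad n\,d_{TV}\to\frac2\pi\,\phi^2 .$$

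To deduce the limits, recall that $G^x$ and $G^y$ are independent under $H_0$. Hence $\mathbb E_0|G^xG^y|\to2/\pi$ and $\mathbb E_0(G^xG^y)^2\to1$. For $d_H$, write $\sqrt{L_n}-1=(L_n-1)/(\sqrt{L_n}+1)$, and note that $L_n\to1$ in probability while $n^2(L_n-1)^2$ is uniformly integrable.

Uniformly over all tests $\psi(\mathcal A)$, the theorem gives
$$\text{power}-\text{size}=\frac{2\phi^2}{n}\,\mathbb E_0[\psi\, G^xG^y]+o\Big(\frac1n\Big).$$
At a given size, the test which rejects for large $G^xG^y$ is therefore most powerful up to $o(1/n)$ against every copula satisfying (1). For the Gaussian copula with correlation $r\in(-1,1)$, for instance, $\phi^2=r^2/(1-r^2)$.

### 3.2 Behaviour of the terms $T_{k,n}$

#### 3.2.1 Preliminary results

Let $\mathcal S_k$ be the space of symmetric $f\in L^2([0,1]^k)$ with $\int f\,dx_1=0$. For $f\in\mathcal S_k$, the values of $f$ on the different $k$-subsets of the sample are orthogonal, and all have conditional expectation $P_kf$. Averaging them gives
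$$\binom Nk\|P_kf\|^2\le\|f\|^2. \tag{4}$$

The next lemma gains a further factor of order $1/n$. With addition modulo 1, set
$$\bar f(x)=\int_0^1f(x_1+u,\dots,x_k+u)\,du,\qquad C_af(x_3,\dots,x_k)=\bar f(0,a,x_3,\dots,x_k),$$
the latter for $k\ge2$ and almost every $a\in[-1,1]$. Set also $C_*f=f$.

**Lemma 2.** *Let $m\ge2k$ and $m+k\le N$. There is a probability measure $\omega$ on $[-1,1]\cup\{*\}$, absolutely continuous on $[-1,1]$ and concentrated at $*$ if $k=1$, such that for all $f\in\mathcal S_k$*
$$\binom{N-m}{k}\|P_kf\|^2\le\frac{Ck^2}{m}\int\|C_af\|^2\,\omega(da).$$
*The constant is absolute.*

***Proof***: *Step 1: shuffling.* Call the last $m$ sample points the cuts, and denote them $Z_1,\dots,Z_m$. They divide $[0,1]$ into $m+1$ pieces. Rearrange the pieces by a fixed permutation, each piece carrying its points with it. This preserves $\mathcal D^x$. It also preserves the joint law of the set of cuts and the other points, because the lengths of the pieces are exchangeable and, given the cuts, the rearrangement preserves Lebesgue measure.

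Let $Qf$ be the average of $f(X_1,\dots,X_k)$ over all rearrangements. Then
$$P_kf=\mathbb E[Qf\mid\mathcal D^x],\qquad Qf=\mathbb E[f(X_1,\dots,X_k)\mid\mathcal H].$$
Here $\mathcal H$ records the unordered collection of pieces, each with those of $X_1,\dots,X_k$ that it carries. Given the cuts, $Qf$ is an element of $\mathcal S_k$ evaluated at $X_1,\dots,X_k$. The argument for (4), applied to the first $N-m$ points, gives
$$\binom{N-m}k\|P_kf\|^2\le\mathbb E|Qf|^2\le2\,\mathbb E|Q(f-\bar f)|^2+2\,\mathbb E|Q\bar f|^2. \tag{5}$$

*Step 2: the function $f_1=f-\bar f$.* The cyclic rearrangements are the rotations by $-Z_j$, $0\le j\le m$, where $Z_0=0$. Averaging over this subgroup only can but increase the norm, so
$$\mathbb E|Qf_1|^2\le\mathbb E\Big|\frac1{m+1}\sum_{j=0}^mf_1(X_1-Z_j,\dots,X_k-Z_j)\Big|^2=\frac{\|f_1\|^2}{m+1}. \tag{6}$$
The equality holds because, given $X_1,\dots,X_k$, the terms with $j\ge1$ are independent and centred. If $k=1$, then $\bar f=0$ and the proof is complete.

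*Step 3: the function $\bar f$ when points are close.* Let $\Omega$ be the event that any two of $X_1,\dots,X_k$ are separated by at least two cuts, and that each is separated from $0$ and from $1$ by at least one cut. Put
$$w(a)=(1-|a|)^m+m|a|(1-|a|)^{m-1},\qquad\text{so that}\quad\int_{-1}^1w=\frac4{m+1}.$$
Given $(X_1,\dots,X_k)=x$, the probability of $\Omega^c$ is at most
$$\sum_{i<j}w(x_i-x_j)+\sum_i\big(x_i^m+(1-x_i)^m\big).$$
Hence $\mathbb P(\Omega^c)\le2k^2/(m+1)$. As $\bar f$ is symmetric and invariant under rotations, one also gets
$$\mathbb E\big[|\bar f|^2;\Omega^c\big]\le\binom k2\int_{-1}^1w(a)\|C_af\|^2da+\frac{2k}{m+1}\|f\|^2. \tag{7}$$

*Step 4: the function $\bar f$ on $\Omega$.* Let $[X_i-l_i,X_i+r_i]$ be the piece containing $X_i$. Put $\ell=(l_i,r_i)_{i\le k}$ and $\lambda=1-\sum(l_i+r_i)$. Contract each of these $k$ pieces to a point. This leaves an interval of length $\lambda$ with $m-k$ marks: the $k$ contracted pieces and the $m-2k$ other cuts.

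On $\Omega$, the joint density of $X_1,\dots,X_k$, of $\ell$ and of the other cuts is the constant $m!/(m-2k)!$. For fixed $\ell$, the contraction is a piecewise translation which maps the admissible configurations bijectively onto $[0,\lambda]^{m-k}$, up to null sets. Therefore:

- on $\Omega$, the vector $\ell$ has density $\frac{m!}{(m-2k)!}\lambda^{m-k}$ on the simplex;
- given $\Omega$ and $\ell$, the marks are independent and uniform on $[0,\lambda]$;
- given $\Omega$ and $\ell$, the vector $(X_1,\dots,X_k)$ is uniform on a set $B_\ell\subset[0,1]^k$ of volume $\lambda^k$.

Let $\mathcal H'$ record whether $\Omega$ occurs, everything on $\Omega^c$, and on $\Omega$ only $\ell$ and the unlabelled set of marks. The spacings of the marks are the lengths of the other pieces, so $\mathcal H\subset\mathcal H'$. With $U=\mathbb E[\bar f\mid\mathcal H']$, it follows that
$$\mathbb E|Q\bar f|^2\le\mathbb E\big[|\bar f|^2;\Omega^c\big]+\mathbb E\big[|U|^2;\Omega\big].$$

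Given $\Omega$ and $\ell$, the variable $U$ is a U-statistic of order $k$ in $m-k$ independent marks. Its variance is at most $k/(m-k)$ times that of its kernel (Hoeffding, 1948), hence at most $\frac k{m-k}\mathbb E[|\bar f|^2\mid\Omega,\ell]$. Since $\int\bar f=0$, its squared mean is
$$\lambda^{-2k}\Big|\int\bar f\,(\mathbf 1_{B_\ell}-\lambda^k)\Big|^2\le(\lambda^{-k}-1)\|f\|^2 .$$
By the Dirichlet integral,
$$\mathbb E[\lambda^{-k};\Omega]=\frac{m!}{(m-2k)!}\int\lambda^{m-2k}d\ell=1,$$
so $\mathbb E[\lambda^{-k}-1;\Omega]=\mathbb P(\Omega^c)$. Thus
$$\mathbb E\big[|U|^2;\Omega\big]\le\Big(\frac k{m-k}+\frac{2k^2}{m+1}\Big)\|f\|^2. \tag{8}$$
The lemma follows from (5)–(8), with $\omega=\frac12\delta_*+\frac{m+1}8w(a)\,da$. $\blacksquare$

The operators $C_a$ are not bounded on $L^2$, but they behave well on products.

**Lemma 3.** *Let $F(x,y)=\prod_lf_l$, where the $f_l$ depend on disjoint sets of variables. Suppose that $x_1,x_2$ belong to different factors, and so do $y_1,y_2$. Then $\|(C_a\otimes C_b)F\|\le\prod_l\|f_l\|$.*

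***Proof***: By Minkowski's inequality, take the integrals over the shift $u$ of $x$ and the shift $v$ of $y$ outside the norm. The norm in the remaining variables factorizes and is unaffected by shifting them. One is left with the integral in $(u,v)$ of a product of functions with norms $\|f_l\|$, in which each of $u$ and $v$ occurs in exactly two factors. Apply the Cauchy–Schwarz inequality in $u$ and then in $v$. If $a$ or $b$ equals $*$, the corresponding integral is absent. $\blacksquare$

The last lemma computes $P_k$ on characters. Write $e_\xi(x)=\exp(2\pi i\,\xi\cdot x)$.

**Lemma 4.** *For fixed $\xi\in(\mathbb Z\setminus\{0\})^k$,*
$$\big\|n^{(k+1)/2}P_ke_\xi-2G^x\,\mathbf 1_{\{k=2,\ \xi_1+\xi_2=0\}}\big\|\to0 .$$

***Proof***: In this proof, $O(\cdot)$ and $o(\cdot)$ hold in every $L^p$, $p<\infty$. Write $A\equiv B$ if $A-B$ is a deterministic sequence plus $o(n^{-1/2})$.

Put $\varepsilon_i=nD^x_i-1$ and $v_r=n^{-1}\sum\varepsilon_i^r$. Then $v_1=0$ and $v_2=1+2n^{-1/2}G^x$. By the exponential representation, each $v_r$ is a constant plus $O(n^{-1/2})$.

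Call a *form of degree $d$* any expression
$$B_d=n^{-d/2}\sum a_{i_1\dots i_d}\,\varepsilon_{i_1}\cdots\varepsilon_{i_d}$$
whose coefficients are deterministic and bounded uniformly in $n$. Given $\mathcal D^x$, the $\varepsilon_i$ are in uniformly random order. Group the indices by their pattern of coincidences and use inclusion–exclusion. This expresses $\mathbb E[B_d\mid\mathcal D^x]$ as a combination, with bounded deterministic coefficients, of the products $n^{j-d/2}v_{r_1}\cdots v_{r_j}$ with $r_1+\dots+r_j=d$. Only those with all $r_i\ge2$ survive. So
$$\mathbb E[B_d\mid\mathcal D^x]=a_nv_2^{d/2}+n^{-1/2}b_n+O(n^{-1}), \tag{9}$$
where $a_n,b_n$ are bounded and deterministic, and $a_n=0$ for odd $d$.

For an integer $\eta\ne0$, let $W_\eta=N^{-1/2}\sum_ie_\eta(X_i)$. The order statistics satisfy
$$X_{(j)}-\frac jn=\frac1n\sum_{i\le j}\varepsilon_i=O(n^{-1/2}),$$
and $\sum_{j=1}^{N}e_\eta(j/n)=-1$ for $n>|\eta|$. A second order Taylor expansion gives
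$$W_\eta=B_1+n^{-1/2}(B_0+B_2)+O(n^{-1}),$$
with forms which are $O(1)$. A monomial $W_{\eta_1}\cdots W_{\eta_d}$ is therefore of the type $B_d+n^{-1/2}(B_{d-1}+B_{d+1})+O(n^{-1})$, and its conditional expectation again has the form (9).

Take expectations in (9). By the central limit theorem, with convergence of moments, $a_n$ tends to the number $\nu(\eta_1,\dots,\eta_d)$ of partitions of $\{1,\dots,d\}$ into pairs with opposite frequencies. Since $v_2=1+O(n^{-1/2})$,
$$\mathbb E[W_{\eta_1}\cdots W_{\eta_d}\mid\mathcal D^x]\equiv\nu(\eta_1,\dots,\eta_d)\,v_2^{d/2}. \tag{10}$$

Inclusion–exclusion over the partitions $\Pi$ of $\{1,\dots,k\}$ gives
$$N^{-k/2}\sum_{i_1,\dots,i_k\text{ distinct}}e_\xi(X_{i_1},\dots,X_{i_k})=\sum_\Pi\prod_{J\in\Pi}\frac{(-1)^{|J|-1}(|J|-1)!}{N^{|J|/2}}\sum_{i=1}^Ne_{\xi_J}(X_i),$$
where $\xi_J=\sum_{j\in J}\xi_j$. A singleton contributes $W_{\xi_j}$, and a pair with $\xi_J=0$ contributes $-1$. Any other block contributes a coefficient $O(n^{-1/2})$, possibly multiplied by some $W_\eta$. By (10), a term containing such a block has conditional expectation $\equiv0$.

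In the conditional expectation of the remaining terms, each pair of opposite frequencies receives either the weight $v_2$ or the weight $-1$. Hence
$$N^{-k/2}\frac{N!}{(N-k)!}\,P_ke_\xi\equiv\nu(\xi)\,(v_2-1)^{k/2},$$
the right side being zero for odd $k$. The left side has mean zero. The right side has mean $O(1/n)$, since $\mathbb Ev_2=(n-1)/(n+1)$. So the two sides differ by $o(n^{-1/2})$. Finally, the right side is $O(1/n)$ for $k\ge4$, and equals $2\nu(\xi)n^{-1/2}G^x$ for $k=2$. $\blacksquare$

#### 3.2.2 Behaviour of $T_{k,n}$ uniformly in $k$

Let $\rho=\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of the operator with kernel $c_0$, so that $\sum\lambda_i^2=\phi^2$. The function $F_k$ is the kernel of its $k$-th symmetric tensor power. With $F_0=1$, this gives the identity used by Bai & Hsing (2005),
$$\sum_{k\ge0}\|F_k\|^2z^k=\prod_i(1-z\lambda_i^2)^{-1}<\infty,\qquad0\le z<\rho^{-2}.$$
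Fix $\beta_0\in(\rho,1)$. Then $\|F_k\|\le C\beta_0^k$. Choose $\theta\in(0,1/2)$ with $\beta=\beta_0/(1-2\theta)<1$, and take $m=\lceil\theta N\rceil$.

If $k>m/2$, then $n\le Ck$, and (4) applied in each coordinate gives $\|T_{k,n}\|\le\|F_k\|$. So (2) holds in this range.

If $k\le m/2$, then $m+k\le2\theta N$ for large $n$, and $\binom Nk\le(1-2\theta)^{-k}\binom{N-m}k$. Apply Lemma 2 in $x$ and then in $y$. For every $F\in\mathcal S_k\otimes\mathcal S_k$ one obtains
$$n\binom Nk\|(P_k\otimes P_k)F\|\le\frac{Ck^2}{(1-2\theta)^k}\ \operatorname*{ess\,sup}_{a,b}\|(C_a\otimes C_b)F\|, \tag{11}$$
the supremum being relative to $\omega\otimes\omega$. For $k=1$ this already gives (2).

For $k\ge2$, group the terms of $F_k$ according to the factors which contain $x_1,x_2,y_1,y_2$. This writes $F_k$ as a convex combination of products, each made of $j\le4$ copies of $c_0$ and one copy of $F_{k-j}$ in the other variables. By Lemma 3,
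$$\|(C_a\otimes C_b)F_k\|\le\max_{j\le\min(4,k)}\|c_0\|^j\|F_{k-j}\|\le C\beta_0^k .$$
Together with (11), this proves (2).

#### 3.2.3 Behaviour of $T_{k,n}$ for fixed $k$

The definition of $T_{k,n}$ makes sense for any real $c_0\in L^2$ with zero integral in each variable. If $\tilde c_0$ is another such function, the difference of the $k$-fold tensor products telescopes into $k$ products. After symmetrization in $x$ and in $y$, each of them is a convex combination of functions covered by Lemma 3. So (11) gives, for large $n$,
$$n\|T_{k,n}(c_0)-T_{k,n}(\tilde c_0)\|\le C_k\max(\|c_0\|,\|\tilde c_0\|)^{k-1}\|c_0-\tilde c_0\| .$$

It is thus enough to prove (3) for a trigonometric polynomial $c_0=\sum_{\xi,\eta\ne0}\hat c(\xi,\eta)e_\xi(x)e_\eta(y)$. In that case $nT_{k,n}$ is the finite sum
$$\frac{1+o(1)}{k!}\sum_{\xi,\eta\in(\mathbb Z\setminus\{0\})^k}\ \prod_{j=1}^k\hat c(\xi_j,\eta_j)\ \big(n^{(k+1)/2}P_ke_\xi\big)\otimes\big(n^{(k+1)/2}P_ke_\eta\big).$$
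The last two factors are independent under $H_0$. By Lemma 4, the sum tends to zero in $L^2$ if $k\ne2$. If $k=2$, it equals
$$\frac12\sum_{\xi,\eta\neq0}|\hat c(\xi,\eta)|^2\cdot4G^xG^y+o(1)=2\phi^2G^xG^y+o(1).$$
This proves (3), and Theorem 1. $\blacksquare$

## 4 Asymptotic normality of additive functions under any copula

### 4.1 Main result

Now $\mu$ is an arbitrary copula. Let $g$ be a difference of two convex functions on $(0,\infty)$, each bounded in absolute value by $C(t^{-1/4}+t^q)$ for some $q\ge1$. This covers $(t-1)^2$ and $|t-1|$, which give the tests of Cucala & Thomas-Agnan (2006), as well as $\log t$. With $E$ standard exponential, denote
$$V_n=\sum_{i,j}g(n^2A_{ij}),\qquad h(s)=\mathbb Eg(sE),$$
$$g_0=\mathbb Eh(E),\qquad\tau^2=\operatorname{Var}h(E)-\operatorname{Cov}(h(E),E)^2.$$
The null variance found by Cucala (2005) is $2\tau^2$. Differentiating $h(s)=\int g(u)s^{-1}e^{-u/s}du$ shows that
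$$|h^{(j)}(s)|\le Cs^{-j}(s^{-1/4}+s^q),\qquad j=0,1,2. \tag{12}$$

Introduce the empirical process of the x-spacings and its primitive,
$$\alpha^x(s)=\sqrt n\Big(\frac{\#\{i:nD_i^x\le s\}}n-1+e^{-s}\Big),$$
$$\zeta^x(s)=\int_0^s\alpha^x=\frac1{\sqrt n}\Big(\sum_i(nD_i^x-s)_+-ne^{-s}\Big),$$
and likewise $\alpha^y,\zeta^y$. Then
$$n^{-3/2}(V_n-n^2g_0)=S_n+n^{-1/2}R_n,$$
where
$$S_n=\int h\,d(\alpha^x+\alpha^y)=\int_0^\infty h''(\zeta^x+\zeta^y)\,ds,\qquad R_n=\iint g(st)\,d\alpha^x(s)\,d\alpha^y(t).$$
Integration by parts produces no boundary terms, here or below. Indeed, for a fixed sample, $\alpha^x(s)$ and $\alpha^y(s)$ are $O(s)$ at zero and $O(e^{-s})$ at infinity.

The copula enters through the masses of rectangles with sides of order $1/n$. Put $\Psi(u)=e^u-1-u$ and
$$M_{ab}=n\,\mu\big([a,a+s/n]\times[b,b+t/n]\big),$$
$$\kappa_n(s,t)=ne^{-s-t}\iint_{\mathbb R^2}\Psi(M_{ab})\,da\,db,\qquad\gamma_n=\iint h''(s)h''(t)\kappa_n(s,t)\,ds\,dt .$$
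Finally, let
$$K(r)=\mathbb P\big(|X_1-X_2|\le r,\ |Y_1-Y_2|\le r\big).$$

**Theorem 2.** *For every copula, $|\gamma_n|\le\tau^2+o(1)$. Along any subsequence on which $\gamma_n\to\gamma$,*
$$n^{-3/2}(V_n-n^2g_0)\xrightarrow{d}\mathcal N(0,\,2\tau^2+2\gamma).$$
*If $K(r)=o(r)$ as $r\to0$, then $\gamma_n\to0$, so the limit is the same as under $H_0$. If $g$ is convex and not affine, then $\gamma_n\ge0$, and the condition $K(r)=o(r)$ is also necessary for the null limit to hold.*

The variance can at most double. When $\tau^2>0$, the two-sided 5% test thus has limiting power at most $\mathbb P(|\mathcal N(0,2)|>1.96)<17\%$ against any copula.

The condition on $K$ has a geometric meaning. With balls taken for the maximum norm, $K(r)/r$ is the $\mu$-average of $\mu(B(z,r))/r$, which is at most 2. The set where the upper limit of this ratio exceeds a given $\epsilon>0$ has finite one-dimensional Hausdorff measure (Mattila, 1995, Theorem 6.9). So $K(r)=o(r)$ whenever $\mu$ charges no set of finite length, and in particular whenever it has a density. On the other hand, the condition fails if $\mu$ charges a rectifiable curve: cover the curve by $O(1/r)$ disjoint squares of side $r$ and use the Cauchy–Schwarz inequality.

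### 4.2 Behaviour of the remainder term

Let $n\ge3$ and $\pi_s=\mathbb P(nD_1^x>s)=(1-s/n)_+^{n-1}$. Two given spacings both exceed $s/n$ with probability $(1-2s/n)_+^{n-1}\le\pi_s^2$. Hence
$$\operatorname{Var}\alpha^x(s)\le\pi_s(1-\pi_s)\le se^{-2s/3}.$$
Also $|\pi_s-e^{-s}|\le(s+s^2)e^{-2s/3}/n$, so $\mathbb E\zeta^x(s)\to0$ uniformly in $s$. Using $\zeta^x(s)=\int_0^s\alpha^x=-\int_s^\infty\alpha^x$, one gets
$$\|\alpha^x(s)\|\le Cs^{1/2}e^{-s/3},\qquad\|\zeta^x(s)\|\le Cs^{3/2}e^{-s/3}. \tag{13}$$

Let $\Theta$ be the Stieltjes measure of $u\mapsto ug'(u)$. By convexity, $|\Theta|([u,2u])\le C(u^{-1/4}+u^q)$. Two integrations by parts, in the variables $\log s$ and $\log t$, give
$$R_n=\int\Theta(du)\int_0^\infty\alpha^x(s)\,\alpha^y(u/s)\,\frac{ds}s .$$
By (13) and the Cauchy–Schwarz inequality, whatever the dependence between the coordinates,
$$\mathbb E|R_n|\le C\int u^{1/2}\,|\Theta|(du)\int_0^\infty e^{-(s+u/s)/3}\,\frac{ds}s<\infty .$$
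Thus $n^{-1/2}R_n\to0$ in probability.

### 4.3 Behaviour of the covariance

**Lemma 5.** *Uniformly for $s,t$ in a bounded set,*
$$\operatorname{Cov}\big(\zeta^x(s),\zeta^y(t)\big)=\kappa_n(s,t)+O(1/n).$$

***Proof***: One has
$$\sum_i(nD_i^x-s)_+=n\int_0^{1-s/n}\mathbf 1\{\text{no }X_i\text{ lies in }[a,a+s/n]\}\,da. \tag{14}$$
Put $\varphi(u)=(1-(s+t-u)/n)^{n-1}$ and $\Delta=[0,1-s/n]\times[0,1-t/n]$. By (14), the covariance equals
$$n\iint_\Delta\big[\varphi(M_{ab})-\varphi(st/n)\big]\,da\,db .$$
Since the marginals are uniform, $M_{ab}\le\min(s,t)$. By Fubini's theorem,
$$\iint_{\mathbb R^2}M_{ab}=\frac{st}n,\qquad\iint_{\Delta^c}M_{ab}=O(n^{-2}).$$
The second estimate holds because only points within $O(1/n)$ of the boundary of the square contribute, and they have mass $O(1/n)$.

Now substitute
$$\varphi(u)=\varphi(0)+u\varphi'(0)+e^{-s-t}\Psi(u)+O(u^2/n).$$
The constant terms cancel. The linear terms, the error terms and $\Psi(st/n)$ each contribute $O(1/n)$. So does the extension of the remaining integral from $\Delta$ to $\mathbb R^2$. $\blacksquare$

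One has $u^2/2\le\Psi(u)\le e^uu^2/2$ for $u\ge0$, and
$$n\iint M_{ab}^2=n\,\mathbb E\big[(s-n|X_1-X_2|)_+(t-n|Y_1-Y_2|)_+\big].$$
Together with the bounds on $M_{ab}$ above, this gives
$$0\le\kappa_n(s,t)\le\tfrac12\,st\,e^{-\max(s,t)}\min\Big\{s,\ t,\ nK\Big(\frac{\max(s,t)}n\Big)\Big\}. \tag{15}$$
In particular $\kappa_n\le(st)^{3/2}e^{-(s+t)/2}$. If $K(r)=o(r)$, then $\gamma_n\to0$ by (12), (15) and dominated convergence.

If $g$ is convex and not affine, then $h''(s)=\int u^2s^{-3}e^{-u/s}g''(du)>0$ for all $s$. Moreover $\kappa_n\ge\frac12e^{-6}nK(1/n)$ on $[2,3]^2$. So $\gamma_n\ge0$, and $\gamma_n\to0$ forces $nK(1/n)\to0$. As $K$ is monotone, this means $K(r)=o(r)$.

### 4.4 Behaviour of $S_n$

Let $S_n^B$ and $\gamma_n^B$ be obtained by restricting the integrals in $s$ and $t$ to $[1/B,B]$. By (12), (13) and (15),
$$\sup_n\|S_n-S_n^B\|+\sup_n|\gamma_n-\gamma^B_n|\to0\quad\text{as }B\to\infty. \tag{16}$$

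To find the marginal variances, apply Lemma 5 to the copula $X=Y$. For $s\le t$, the covariance of $\zeta^x(s)$ and $\zeta^x(t)$ tends to
$$e^{-s-t}\Big[(t-s)\Psi(s)+2\int_0^s\Psi\Big]=e^{-t}(t-s+2)-e^{-s-t}(2+s+t+st).$$
This is the inner product of $(E-s)_+$ and $(E-t)_+$ after their projections on the span of $1$ and $E$ have been removed. By Taylor's formula, its integral against $h''(s)h''(t)$ is $\tau^2$. Therefore
$$\operatorname{Var}S_n^B=2\tau_B^2+2\gamma_n^B+o(1),$$
where $\tau_B^2\to\tau^2$ as $B\to\infty$. The Cauchy–Schwarz inequality gives $|\gamma_n^B|\le\tau_B^2+o(1)$, and hence $|\gamma_n|\le\tau^2+o(1)$.

Normality comes from the following case of Chatterjee (2008, Theorem 2.5). Let $W$ be a function of $N$ independent identically distributed points, with variance $\sigma^2$, and fix a symmetric relation between points. Suppose that:

- moving one point changes $W$ by at most $b$;
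- a random point is related to any given point with probability at most $b/N$;
- the mixed second difference obtained by moving two points vanishes, unless the old or new position of one is related to the old or new position of the other.

Then the Wasserstein distance from $(W-\mathbb EW)/\sigma$ to $\mathcal N(0,1)$ is at most $C_b(N^{1/2}\sigma^{-2}+N\sigma^{-3})$.

Take $W=\sqrt n\,S_n^B$, and relate two points when their abscissae or their ordinates differ by at most $B/n$. The three conditions follow from (14) and the uniformity of the marginals. So $S_n^B$ is asymptotically centred normal along any subsequence on which its variance converges, the case of a zero limit being trivial. With (16), this proves Theorem 2. $\blacksquare$

## 5 Densities which are not square integrable

By Theorem 2, no density changes the limit law of these additive statistics. The full collection of areas is more sensitive.

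**Theorem 3.** *(a) If $\mu$ has a density with $\phi^2=\infty$, then $n\,d_H\to\infty$. Thus $n\,d_H\to\phi^2\in[0,\infty]$ for every copula density with $\rho<1$.*

*(b) There is a copula density $c\ge1/2$, belonging to $L^p$ for all $p<4/3$, for which $d_{TV}\to1$.*

***Proof of (a)***: By Lemma 1, $W=\zeta^x(1)\zeta^y(1)$ is a function of $\mathcal A$. Moving one point changes $\zeta^x(1)$ by at most $n^{-1/2}$, so its fourth moment is bounded, by the bounded differences inequality. The second moment of $W$ is then bounded under both hypotheses. As the marginal laws do not depend on $\mu$,
$$\operatorname{Cov}\big(\zeta^x(1),\zeta^y(1)\big)=\mathbb E_0\big[W(\sqrt{L_n}-1)(\sqrt{L_n}+1)\big]\le C\,d_H .$$
For $s=t=1$, the number $nM_{ab}$ is the average of $c$ over a square of side $1/n$, and it tends to $c(a,b)$ almost everywhere. By Fatou's lemma,
$$n\kappa_n(1,1)\ge\frac{e^{-2}}2\iint(nM_{ab})^2\,da\,db\to\infty .$$
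Lemma 5 concludes. $\blacksquare$

***Proof of (b)***: For $j\ge1$, cut $(2^{-j},2^{1-j}]$ into $j4^j$ intervals $I$ of length $8^{-j}/j$. Define
$$c=\frac12+\frac12\sum_I|I|^{-1}\mathbf 1_{I\times I}.$$
This is a copula density. It belongs to $L^p$ for $p<4/3$, since $\sum_I|I|^{2-p}=\sum_jj^{p-1}2^{(3p-4)j}$.

Reject $H_0$ when $|D_i^x-D_j^y|\le n^{-3}(\log n)^{-1/2}$ for some $i,j$. By Lemma 1, this test is a function of $\mathcal A$. Each spacing has a density bounded by $n$, so the size is at most $2(\log n)^{-1/2}$.

For the power, fix an integer $J$. Let $\delta$ be the power of 2 in $[1/n,2/n)$, and put $K_l=(l\delta,(l+1)\delta]$ for $1\le l\le J$. For large $n$, each $K_l$ is a union of intervals $I$ of length at most $C_Jn^{-3}/\log n$.

Let $\Omega_l$ be the event that exactly two points have a coordinate in $K_l$, and that both lie in $\bigcup_{I\subset K_l}I\times I$. On $\Omega_l$, these two points bound an x-spacing and a y-spacing which differ by at most $2C_Jn^{-3}/\log n$. For large $n$ the test then rejects.

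The set $\bigcup_{I\subset K_l}I\times I$ has mass $\delta/2+O(\delta^2)$. The rest of the cross $\{x\in K_l\text{ or }y\in K_l\}$ has mass $\delta+O(\delta^2)$, and two crosses overlap in mass $O(\delta^2)$. By the Poisson approximation of multinomial counts, the events $\Omega_l$ are asymptotically independent, with probabilities
$$\frac{(n\delta)^2}{8}\,e^{-3n\delta/2}+o(1)\ge\frac{e^{-3}}8+o(1).$$
The lower limit of the power is thus at least $1-(1-e^{-3}/8)^J$, and $J$ is arbitrary. $\blacksquare$

Two questions are not settled here: whether $d_{TV}\to0$ for all densities in $L^p$ when $4/3\le p<2$, and whether the condition $\rho<1$ can be removed from Theorem 1.
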